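# Leading infinitesimal moments, Motzkin paths and the area law

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lenczewski's decomposition of free moments over Motzkin paths bounds from below the order of the first nonzero infinitesimal moment. We ask whether the paths of lowest order can cancel, for deformations of the canonical trace on a free product of groups. If the marginal moments have positive leading coefficients, the lowest order of a single path is a conjugation-invariant norm of the group element. In every free product of at least four nontrivial groups, we find elements for which the order of the whole sum exceeds this norm by an arbitrarily large factor, under every smooth deformation. In contrast, if a free group element is given by a plane loop traversing no edge twice, and the orders of the marginal moments are strictly subadditive, the leading term is a sum over minimal van Kampen diagrams, each with coefficient one. This gives an exact area law for the planar master field, with an explicit prefactor, for all such loops and in particular for all generic closed curves. The law can fail for a loop traversing each edge at most twice.

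## 1. Introduction

Voiculescu's freeness is a rule for computing mixed moments from marginal ones, and it governs large independent random matrices [V]. Differentiating this rule along a deformation of the marginals leads to infinitesimal freeness [BSh, FN] and to its higher order versions [F].

Lenczewski [L1, L2] organized these derivatives by Motzkin paths. If $\varphi_t$ is the free product of deformed functionals $\varphi_{i,t}$, and neighboring variables come from different algebras, then
$$
\varphi_t(a_1\cdots a_n)=\sum_{w\in\mathcal M_n}\Phi_{w,t}(a_1,\dots,a_n), \tag{1.1}
$$
where the $\Phi_{w,t}$ are the Motzkin functionals. His selection rule says that, for variables centered at $t=0$, each local maximum of $w$ costs one power of $t$. At first order at most one path survives, the pyramid. At higher orders several paths survive, and the rule gives only a lower bound for the order of the first nonzero infinitesimal moment $\varphi^{(m)}=\frac{d^m}{dt^m}\varphi_t|_{t=0}$. We ask: *can the paths of lowest order cancel each other?*

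The question is of interest when no signs are put in by hand. Let $G$ be a free product of groups $G_i$ and let $g=a_1\cdots a_n$ be a reduced word. Deform the canonical traces smoothly, with $\varphi_i'(h)>0$ for all $h\ne1$; the simplest choice is $\varphi_{i,t}(h)=t$. Let $\|g\|$ be the least number of conjugates of elements of the $G_i$ whose product is $g$. Then the lowest order of a summand in (1.1) is exactly $\|g\|$ (Theorem 2.1). One may therefore expect $\varphi_t(g)$ to have order $\|g\|$.

We show that this is false, even up to a constant factor. If at least four of the $G_i$ are nontrivial, there are elements $g_n\neq1$ such that, for every smooth deformation,
$$
\|g_n\|\le 3\cdot15^n\qquad\text{and}\qquad\varphi^{(m)}(g_n)=0\quad\text{for all } m<17^n \tag{1.2}
$$
(Theorem 3.1). The construction starts from a word of eleven letters and amplifies its defect by counting local maxima.

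On the other hand, the expectation is correct for a large geometric class of words. Let $\gamma$ be a nontrivial closed path in a plane graph which traverses no edge twice. Let $g$ be its expression in free generators $u_i$ encircling the bounded faces. For $m=\|g\|$ we prove that
$$
\varphi^{(m)}(g)=m!\sum_D\ \prod_{(i,k)\in D}\varphi_i'(u_i^k)>0. \tag{1.3}
$$
Here $D$ runs over the van Kampen diagrams of $\gamma$ with $m$ cells, where a cell of type $(i,k)$ winds $k$ times around the $i$-th face. Theorem 5.1 gives a more general statement, in which the marginal moments may vanish at different, strictly subadditive, rates.

This has a consequence for the master field, the large $N$ limit of $U(N)$ Yang–Mills theory on the plane [Le]. Multiply all areas by $T$ and write $W_T(\gamma)$ for the limiting Wilson loop. As $T\to\infty$, the master field is a deformation of the canonical trace of a free group. For every nontrivial loop traversing no edge twice, we obtain the *area law*
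$$
W_T(\gamma)\sim(-1)^d\,C\,T^d\,e^{-T\operatorname{Area}(\gamma)/2}. \tag{1.4}
$$
Here $\operatorname{Area}(\gamma)$ is the least area of a spanning disc, and $d\geq0$ and $C>0$ are explicit (Theorem 6.1). This covers all smooth closed curves with finitely many transverse self-intersections. The law can fail if two traversals of an edge are allowed, and for general loops its exponent can be wrong by an arbitrarily large factor (Theorem 6.2).

Let us describe the closest earlier work. Wilson loops of self-intersecting curves were computed by Kazakov and Kostov [KK], and they have been written as signed sums over surfaces [GT, PPSY]. Park, Pfeffer, Sheffield and Yu [PPSY, Section 6.2] observed in examples that the exponent is half the least spanning area. We know of no earlier proof of this for arbitrary generic curves, and of no earlier counterexample. For the Wilson lattice action, Basu and Ganguly [BG] disproved a lower bound in terms of the smaller, homological area. For the same action, Borga, Cao and Shogren-Knaak [BCS] found many cancellations in the planar surface sums and determined which terms may survive. In another direction, Magee and Puder [MP] bound the order in $1/N$ of a word in Haar unitaries by its commutator length, and their leading coefficient can also vanish.

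The Weingarten expansion which we use is of the kind found in [MP, CPS, Bu]. The new steps are the constructions of Section 3 and a surgery on diagrams (Lemma 5.1) which excludes every negative term at leading order.

Section 2 determines the lowest order of a Motzkin functional, and Section 3 constructs cancellations. Section 4 expresses infinitesimal moments through gluings of polygons. Formula (1.3) is proved in Section 5 and the area law in Section 6.

## 2. Motzkin functionals on free products of groups

We first recall the objects of [L2]. The set $\mathcal M_n$ consists of the words $w=j_1\cdots j_n$ in positive integers with $j_1=j_n=1$ and $|j_{k+1}-j_k|\le1$. These words are identified with Motzkin paths.

The *level return partition* $\pi(w)$ of $\{1,\dots,n\}$ is defined as follows. Points $p<q$ are successive elements of a block when $q>p+1$, $j_p=j_q$, and $j_r>j_p$ for $p<r<q$. This partition is noncrossing, and its singletons are the weak local maxima of $w$.

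In a noncrossing partition, the *parent* of a block is the innermost block surrounding it, if there is one. A word $w$ is *adapted* to labels $i_1\ne\cdots\ne i_n$ if the labels are constant on the blocks of $\pi(w)$ and no block has the label of its parent.

For $V\subseteq\{1,\dots,n\}$, let $a_V$ be the ordered product of the $a_k$ with $k\in V$. By [L2, Theorems 4.1 and 6.1], formula (1.1) holds with $\Phi_{w,t}=0$ if $w$ is not adapted, and otherwise with
$$
\Phi_{w,t}(a_1,\dots,a_n)=\prod_{V\in\pi(w)}\beta_{|V|,t}\big((a_k)_{k\in V}\big). \tag{2.1}
$$
The factors are the Boolean cumulants
$$
\beta_{|V|,t}\big((a_k)_{k\in V}\big)=\sum_{\sigma}(-1)^{|\sigma|-1}\prod_{W\in\sigma}\varphi_t(a_W), \tag{2.2}
$$
where $\sigma$ runs over the ways of cutting $V$ into consecutive pieces. Equivalent formulas in terms of partitions appear in [FMNS, JL].

From now on, $G$ is the free product of groups $G_i$, $i\in I$.

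**Definition 2.1.** A *weight* is a real function $\lambda$ on $\bigcup_iG_i$ with $\lambda(1)=0$ and $\lambda(h)=\lambda(h^{-1})>0$ for $h\ne1$, such that
$$
\lambda(hh')=\lambda(h'h)\le\lambda(h)+\lambda(h')\qquad(h,h'\in G_i).
$$
It is *strict* if this inequality is strict whenever $h,h'\ne1$. We let $\|g\|_\lambda$ be the infimum of $\sum_l\lambda(h_l)$ over all factorizations $g=\prod_lz_lh_lz_l^{-1}$ with $z_l\in G$ and $h_l\in\bigcup_iG_i$.

The *discrete weight*, equal to $1$ off the identity, is strict. It gives the norm $\|g\|$ of the Introduction.

**Definition 2.2.** A *deformation of type* $\lambda$ is a family of normalized linear functionals $\varphi_{i,t}$ on $\mathbb C[G_i]$ with $\varphi_{i,t}(h)=O(t^{\lambda(h)})$ as $t\downarrow0$, for each $h$. It is *proper* if $\varphi_{i,t}(h)\sim c(h)t^{\lambda(h)}$ with all $c(h)>0$.

The canonical traces vanish off the identity. Hence every smooth deformation of them is of discrete type.

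A noncrossing partition of a sequence of labeled letters $a_k\in G_{i_k}$ will be called *admissible* if the labels are constant on its blocks. Its weight is $\lambda(\pi)=\sum_{V\in\pi}\lambda(a_V)$. The next lemma is a form of the known description of cancellation norms and Graev metrics [BGKM, S].

**Lemma 2.1.** *If $g=a_1\cdots a_n$ is reduced, then $\|g\|_\lambda$ is the least weight of an admissible partition.*

*Proof.* An admissible partition $\pi$ of any sequence has a block $V$ which is an interval. Deleting this block splits off a conjugate of $a_V$. By induction, $\|g\|_\lambda\le\lambda(\pi)$.

For the converse, note that uniting two noncrossing blocks with the same label does not increase the weight. Indeed, we can name them $V,W$ so that $a_{V\cup W}=a'a_Wa''$ with $a'a''=a_V$, and then
$$
\lambda(a_{V\cup W})=\lambda(a''a'a_W)\le\lambda(a_V)+\lambda(a_W).
$$
Given a factorization of $g$, spell each $z_l$ in letters and pair these with the corresponding letters of $z_l^{-1}$. This gives an admissible partition of an unreduced sequence, of weight $\sum_l\lambda(h_l)$. Now reduce the sequence by deleting identity letters and by multiplying neighbors with the same label, after uniting their blocks. The partition stays admissible and its weight does not increase. ∎

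**Theorem 2.1.** *Let $g=a_1\cdots a_n\neq1$ be reduced. For a deformation of type $\lambda$, every $w\in\mathcal M_n$ satisfies*
$$
\Phi_{w,t}(a_1,\dots,a_n)=O\big(t^{\|g\|_\lambda}\big).
$$
*If the deformation is proper, then for some $w$ the left-hand side is asymptotic to a positive multiple of $t^{\|g\|_\lambda}$.*

*Proof.* By (2.1) and (2.2), $\Phi_{w,t}$ is a signed sum of products of moments over admissible partitions. The first claim follows from Lemma 2.1.

For an admissible partition, let $j_k$ be one plus the number of blocks surrounding the block of $k$. Among the admissible partitions of least weight, choose $\pi$ with the least $\sum_kj_k$.

We check that $w=j_1\cdots j_n$ lies in $\mathcal M_n$ and that $\pi(w)=\pi$. Clearly $j_1=j_n=1$, and no block contains two neighboring points. If $k$ is not last in its block, then $j_{k+1}=j_k+1$, and the first return to level $j_k$ occurs at the next point of that block. If $k<n$ is last in its block, then $j_{k+1}\in\{j_k,j_k-1\}$. This proves both assertions.

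No block has the label of its parent, since uniting the two would lower $\sum_kj_k$ without increasing the weight. Thus $w$ is adapted. Cutting a block into two or more consecutive pieces also lowers $\sum_kj_k$, so it must increase the weight. Hence the uncut term dominates in each cumulant (2.2), and
$$
\Phi_{w,t}(a_1,\dots,a_n)\sim t^{\|g\|_\lambda}\prod_{V\in\pi}c(a_V).\qquad∎
$$

We call a path *leading* if its Motzkin functional has order exactly $\|g\|_\lambda$.

## 3. Cancellation of leading paths

Let $\mathbb F$ be a free group with a finite basis $(u_i)_{i\in I}$, viewed as a free product of copies of $\mathbb Z$. Any free product of normalized functionals on these copies is a trace $\varphi$. For $g\in\mathbb F$, the value $\varphi(g)$ is a polynomial $P_g$ in the variables
$$
x_{i,k}=\varphi(u_i^k),\qquad k\ne0.
$$
Its constant term is zero if $g\ne1$.

Each monomial $\prod_jx_{i_j,k_j}$ of $P_g$ comes from an admissible partition. Therefore, for every weight $\lambda$,
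$$
\sum_j\lambda\big(u_{i_j}^{k_j}\big)\ge\|g\|_\lambda,\qquad\sum_{j:\,i_j=i}k_j=\text{the exponent sum of }u_i\text{ in }g. \tag{3.1}
$$
The first sum will be called the *weight* of the monomial.

In this section we use the weight $\lambda_1(u_i^k)=|k|$ and denote its norm by $\|g\|_1$. Let $\operatorname{ord}(g)$ be the least $\lambda_1$-weight of a monomial of $P_g$. Then $\operatorname{ord}(g)\ge m$ if and only if $\varphi_t(g)=O(t^m)$ for every deformation of type $\lambda_1$. Inversion is an anti-automorphism and preserves freeness, so $\operatorname{ord}(g^{-1})=\operatorname{ord}(g)$.

An element is *quasipositive* if it is a product of conjugates of the $u_i$. In that case $\|g\|_1$ is its total exponent sum. Call the variables $x_{i,k}$ with $k<0$ *negative*. By (3.1), for quasipositive $g$, a monomial containing a negative variable has weight at least $\|g\|_1+2$.

Our examples are built from the word
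$$
\theta(v,y)=v\,y\,v^{-1}\,y\,v,
$$
which was suggested by Milnor's curve bounding two different immersed discs.

**Lemma 3.1.** *Let $\mathbb C[v,v^{-1}]$ be free from a unital subalgebra $\mathcal B$, and suppose that $\varphi(v^{-1})=0$. Then, for $y,z\in\mathcal B$,*
$$
\varphi\big(\theta(v,y)z\big)=\varphi(v)\,\varphi(y)\,\varphi\big((2y-\varphi(y))z\big).
$$

*Proof.* Write $a^\circ=a-\varphi(a)$. Then
$$
\theta(v,y)=vy^\circ v^{-1}y^\circ v+\varphi(y)(vy^\circ+y^\circ v)+\varphi(y)^2v.
$$
The element $y^\circ vz$ is a linear combination of $1$, $(y^\circ z)^\circ$, $y^\circ v^\circ$ and $y^\circ v^\circ z^\circ$. Since $v^{-1}$ is centered, $vy^\circ v^{-1}y^\circ vz$ is a combination of nonempty alternating products of centered elements, and its moment is zero. The other terms contribute
$$
\varphi(v)\varphi(y)\big(2\varphi(y^\circ z)+\varphi(y)\varphi(z)\big),
$$
which is the stated expression. ∎

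**Proposition 3.1.** *In the free group on $u,v_1,v_2$, the word*
$$
g_0=u^{-1}\,\theta(v_1,u)\,\theta(v_2,u)
$$
*is quasipositive, with $\|g_0\|_1=5$ and $\operatorname{ord}(g_0)\ge7$.*

*Proof.* We have
$$
g_0=(u^{-1}v_1uv_1^{-1}u)\cdot v_1\cdot(v_2uv_2^{-1})\cdot u\cdot v_2.
$$
Set all negative variables equal to zero and put $m=\varphi(u)$. By traciality and two applications of Lemma 3.1, $\varphi(g_0)$ is a multiple of
$$
\varphi\big(u^{-1}(2u-m)^2\big)=4m-4m=0.
$$
Thus every monomial of $P_{g_0}$ contains a negative variable. ∎

**Example 3.1.** The cancellation can be seen path by path. Modulo negative variables, $\beta_3(v,v^{-1},v)=-\varphi(v)$ and $\beta_3(u^{-1},u,u)=0$. For a proper deformation of type $\lambda_1$, one finds eight leading paths, each contributing $\pm\varphi(u)^3\varphi(v_1)\varphi(v_2)$. Six of them are the words $w'w''$ with
$$
w'\in\{123211,\ 121121\},\qquad w''\in\{12111,\ 11121,\ 12121\},
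$$
and their sign is negative exactly when $w''=12121$. The other two, $12323223211$ and $12323221121$, have negative sign.

To amplify this defect, we use labels which force many local maxima.

**Lemma 3.2.** *A Motzkin word adapted to the labels $1,2,3$ repeated $k$ times has at least $k+2$ local maxima.*

*Proof.* Let $b$ be the number of blocks. There are $3k-b$ gaps between successive points of blocks. In a gap of a block with label $i$, the first and last points have labels $i+1$ and $i-1$ modulo $3$. So each gap contains at least two children of that block.

The blocks without a parent have labels $1,2,3,\dots,3$ from left to right, so there are at least three of them. Hence $b\ge2(3k-b)+3$, that is, $b\ge2k+1$. The number of singletons is at least $2b-3k\ge k+2$. ∎

**Proposition 3.2.** *For each $n\ge1$ there is a quasipositive word $h_n$ in $9^n$ generators such that*
$$
\|h_n\|_1=15^n\qquad\text{and}\qquad\operatorname{ord}(h_n^k)\ge17^n|k|\quad(k\in\mathbb Z).
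$$

*Proof.* Let $h_1$ be the product of three copies of $g_0$ in disjoint sets of generators. These copies are free. Under a deformation of type $\lambda_1$, the $q$-th moment of each copy is $O(t^{5q})$ for $q\geq1$, and so is its $q$-th Boolean cumulant. The first cumulant is $O(t^7)$ by Proposition 3.1.

Apply (1.1) and (2.1) to $h_1^k$, $k\ge1$, regarded as a product of $3k$ variables. Each local maximum gains two powers of $t$, so Lemma 3.2 gives
$$
\varphi_t(h_1^k)=O\big(t^{15k+2(k+2)}\big).
$$
Negative $k$ follow by inversion.

Define $h_{n+1}$ by substituting nine copies of $h_n$, in disjoint sets of generators, into $h_1$. This word is quasipositive, with exponent sum $15^{n+1}$. The polynomial $P_{h_{n+1}^k}$ arises from $P_{h_1^k}$ by replacing each $x_{i,l}$ with a copy of $P_{h_n^l}$. The bound follows by induction. ∎

**Theorem 3.1.** *Let $n\ge1$.*

1. *The free group of rank two contains a quasipositive element $g_n$ with $\|g_n\|_1=15^n$ and $\operatorname{ord}(g_n)\ge17^n$.*
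2. *Every free product of at least four nontrivial groups contains an element $g_n\ne1$ with $\|g_n\|\le3\cdot15^n$, such that $\varphi_t(g_n)=O(t^{17^n})$ for every deformation of discrete type.*

*Proof.* Put $M=17^n$. Suppose that $u$ and $v$ generate free subalgebras under $\varphi_t$, that each moment of $u$ stays bounded, and that $\varphi_t(v^k)=O(t^{|k|})$. Put $z=v^M$ and $u_j=z^juz^{-j}$.

A mixed moment of the $u_j$ is a polynomial in the moments of $u$ and $z$. Replacing all $\varphi_t(z^k)$, $k\ne0$, by zero changes it by $O(t^M)$. After this replacement the $u_j$ are free copies of $u$, directly from the definition of freeness. So, up to $O(t^M)$, we may treat the $u_j$ as free.

For (1), let $u,v$ be the two generators and put $g_n=h_n(u_1,u_2,\dots)$. The claim follows from Proposition 3.2.

For (2), observe first that if $y_1,y_2,y_3$ are free, have bounded moments, and satisfy $\varphi_t(y_j^{\pm1})=O(t)$, then (2.1) and Lemma 3.2 give
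$$
\varphi_t\big((y_1y_2y_3)^k\big)=O(t^{|k|}). \tag{3.2}
$$
Choose nontrivial elements $u,s_1,s_2,s_3$ in four different factors. By (3.2), we may take $v=s_1s_2s_3$ above. Put
$$
g_n=h_n(u_1u_2u_3,\ u_4u_5u_6,\ \dots).
$$
This is a product of $3\cdot15^n$ conjugates of $u$. Treating the $u_j$ as free, we obtain $\varphi_t(g_n)=O(t^M)$ from (3.2) and Proposition 3.2. In particular, $g_n\ne1$. ∎

## 4. Infinitesimal moments and diagrams

To exclude cancellation, we shall expand $P_g$ along the edges of a graph.

Let $\mathbb F$ be the fundamental group of a finite connected graph $\Gamma$, with a basis $(u_i)_{i\in I}$, and let $g\ne1$. Let $b_i$ and $\gamma$ be the cyclically reduced closed paths representing the conjugacy classes of $u_i$ and $g$. In the main example $\Gamma$ is a plane graph. It then has a *facial basis*, in which each $u_i$ is conjugate to the counterclockwise boundary of the $i$-th bounded face (see [Le]).

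Fix a monomial $x_{i_1,k_1}\cdots x_{i_m,k_m}$ with $m\ge1$. Take an oriented polygon $Q_0$ whose sides read $\gamma$, and oriented polygons $Q_j$ whose sides read $b_{i_j}^{-k_j}$, for $1\le j\le m$. We call $Q_j$ a *cell of type* $(i_j,k_j)$.

Let $S$ be the set of all sides, each labeled by an oriented edge of $\Gamma$. Let $\rho$ be the permutation sending a side to the next side of its polygon. We identify a corner with the side which follows it.

**Definition 4.1.** A *gluing* is an involution $\alpha$ of $S$ which pairs each side with a side carrying the inverse label. It produces a closed oriented surface, whose vertices are the cycles of $\rho\alpha$. A *diagram* of $\gamma$ is a gluing which produces a single sphere, taken up to label-preserving rotations of the cells and permutations of cells of the same type. The monomial of a diagram $D$ is denoted by $x^D$, and its weight by $\lambda(D)$.

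Removing $Q_0$ leaves a van Kampen diagram over the relators $b_i^k$. We use the two halves of van Kampen's lemma [LS, Chapter V, §1] in the following form.

* **(K1)** If polygons reading closed paths $\gamma_0,\dots,\gamma_m$, not necessarily reduced, are glued into a sphere, then $\gamma_0$ is a product of conjugates of $\gamma_1^{-1},\dots,\gamma_m^{-1}$ in some order.
* **(K2)** If $g$ is a product of conjugates of $u_{i_1}^{k_1},\dots,u_{i_m}^{k_m}$, then $\gamma$ has a diagram whose cells form a subfamily of $Q_1,\dots,Q_m$.

The diagram in (K2) comes from the usual folding procedure, which may discard cells but never adds any. It follows that the least weight of a diagram is $\|g\|_\lambda$. Diagrams of this weight will be called *minimal*.

Assign independent Haar unitaries of size $N$ to the edges of $\Gamma$, with inverses on the reversed edges. Write $U_\gamma$ for their product along $\gamma$, and $\kappa$ for the classical joint cumulant.

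**Lemma 4.1.** *It holds that*
$$
\frac{\partial^mP_g}{\partial x_{i_1,k_1}\cdots\partial x_{i_m,k_m}}(0)=\frac1{|k_1\cdots k_m|}\lim_{N\to\infty}N^{m-1}\kappa\Big(\operatorname{Tr}U_\gamma,\operatorname{Tr}U_{b_{i_1}}^{-k_1},\dots,\operatorname{Tr}U_{b_{i_m}}^{-k_m}\Big). \tag{4.1}
$$

*Proof.* The matrices $U_i$ associated with the $u_i$ are independent Haar unitaries. This is clear for a basis given by a spanning tree, and it is preserved by Nielsen transformations.

The last $m$ arguments of the cumulant depend only on the spectra of the $U_i$. We may therefore replace the first argument by its conditional expectation given these spectra. This amounts to conjugating the $U_i$ by independent Haar unitaries and averaging. By the Weingarten formula [C], the result has the form
$$
N\,P^{(N)}\big((N^{-1}\operatorname{Tr}U_i^k)_{i,k}\big),
$$
where the polynomials $P^{(N)}$ lie in a fixed finite-dimensional space, which we take to contain $P_g$.

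We claim that $P^{(N)}\to P_g$ coefficientwise. By asymptotic freeness of randomly rotated matrices [V; NS, Lecture 23], we have $P^{(N)}(x^{(N)})\to P_g(x)$ whenever the moments $x^{(N)}$ of deterministic unitaries converge to $x$. The possible limits $x$ are the moments of tuples of probability measures on the circle. In any finite set of variables they fill a neighborhood of $0$ in the real subspace $x_{i,-k}=\overline{x_{i,k}}$, so they are Zariski dense. Choose finitely many of them at which evaluation is a linear isomorphism of our space of polynomials. The evaluation maps at the approximating points converge to this isomorphism, which proves the claim.

By the theorem of Diaconis and Shahshahani [DE, Theorem 2.1], for large $N$ each fixed mixed moment of the $\operatorname{Tr}U_i^k$ equals that of centered complex Gaussian variables $Z_{i,k}$ with
$$
\mathbb E[Z_{i,k}Z_{j,l}]=|k|\,\delta_{ij}\,\delta_{k,-l}.
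$$
Gaussian integration by parts gives, for every polynomial $f$,
$$
\kappa\big(f(Z),Z_{i_1,-k_1},\dots,Z_{i_m,-k_m}\big)=|k_1\cdots k_m|\ \mathbb E\big[\partial_{i_1,k_1}\cdots\partial_{i_m,k_m}f(Z)\big].
$$
Take $f(Z)=NP^{(N)}(Z/N)$ and let $N\to\infty$. ∎

The right-hand side of (4.1) involves only $\gamma$ and the $b_i$. In particular, all facial bases of a plane graph give the same polynomial $P_g$.

We now expand the cumulant. Orient the edges of $\Gamma$, and let $S_e$ be the set of sides labeled $e$. Let $S^+$ be the union of the $S_e$ over the positively oriented edges, with a fixed linear order. If $|S_e|\ne|S_{e^{-1}}|$ for some $e$, then the cumulant vanishes and there are no gluings. Otherwise put $L=|S^+|$.

**Definition 4.2.** A *configuration* $(\alpha;\sigma_1,\dots,\sigma_r)$ consists of a gluing $\alpha$ and $r\ge0$ transpositions $\sigma_l=(p_l\ q_l)$. Here $p_l<q_l$ are sides in $S^+$ with the same label, and $q_1\le\cdots\le q_r$.

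For $0\le l\le r$, let $v_l$ be the number of cycles of $\rho\alpha\sigma_1\cdots\sigma_l$. Let $o_l$ be the number of orbits of $\langle\rho,\alpha,\sigma_1,\dots,\sigma_l\rangle$, and put
$$
\delta_l=2o_l-(v_l-L-l+m+1).
$$
The configuration is *connected* if $o_r=1$, and *planar* if in addition $\delta_r=0$.

**Lemma 4.2.** *Every configuration satisfies $0\le\delta_0\le\cdots\le\delta_r$. In a planar configuration, all components of the gluing $\alpha$ are spheres. If moreover $r\ge1$, then $p_1$ and $q_1$ either lie in different components or start at the same vertex.*

*Proof.* By Euler's formula, $\delta_0$ is twice the total genus of the gluing. Multiplication by $\sigma_l$ has one of three effects.

* It splits a cycle. Then $o_l=o_{l-1}$ and $\delta_l=\delta_{l-1}$.
* It joins two cycles in different orbits. Then $o_l=o_{l-1}-1$ and $\delta_l=\delta_{l-1}$.
* It joins two cycles in the same orbit. Then $\delta_l=\delta_{l-1}+2$.

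If $\delta_r=0$, then $\delta_0=0$ and the third case never occurs. ∎

**Proposition 4.1.** *The derivative in (4.1) is equal to*
$$
\frac1{|k_1\cdots k_m|}\sum_{\text{planar configurations}}(-1)^r.
$$

*Proof.* Put a matrix index at each corner and apply the Weingarten formula on each edge $e$. Its two bijections between $S_e$ and $S_{e^{-1}}$, taken for all $e$, combine into a permutation $\eta$ of $S$ which inverts labels. The indices must be constant on the cycles of $\rho\eta$. Hence the expectation of the product of the $m+1$ traces is
$$
\sum_\eta N^{\#\text{cycles}(\rho\eta)}\prod_e\operatorname{Wg}\big(\eta^2|_{S_e}\big),
$$
with the product taken over the positively oriented edges.

For a permutation $\sigma$ of $q$ points and $N\ge q$, one has the absolutely convergent expansion [MN]
$$
\operatorname{Wg}(\sigma)=\sum_{r\geq0}(-1)^rN^{-q-r}f_r(\sigma).
$$
Here $f_r(\sigma)$ counts the factorizations of $\sigma$ into $r$ transpositions whose larger entries are nondecreasing.

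Let $\alpha$ be the gluing which agrees with $\eta$ outside $S^+$. Then $\alpha\eta$ equals $\eta^2$ on $S^+$ and is the identity elsewhere. The factorizations for different edges commute and interleave monotonically in exactly one way. So the expectation is the sum of $(-1)^rN^{v_r-L-r}$ over all configurations.

For the same reason, a configuration splits uniquely into connected ones, and its contribution is the product of theirs. The cumulant is therefore the sum over connected configurations. For these, $v_r-L-r=1-m-\delta_r$. The claim follows from Lemmas 4.1 and 4.2. ∎

## 5. Minimal diagrams

All signs in Proposition 4.1 come from the transpositions. We show that a simple condition on the edges excludes them at leading order.

**Definition 5.1.** The path $\gamma$ is *trivalent* with respect to $(b_i)_{i\in I}$ if $\gamma$ and the $b_i$ together pass through each edge of $\Gamma$ at most three times, counting both directions.

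An edge of a plane graph has two sides. Hence a nontrivial closed path which traverses no edge twice is trivalent with respect to a facial basis. A bouquet of circles gives other examples: the cyclically reduced words in which each generator occurs at most twice, counting inverses.

**Lemma 5.1.** *Let $\gamma$ be trivalent and let $\lambda$ be strict. In a minimal diagram $D$, two distinct sides with the same label never start at the same vertex.*

*Proof.* Suppose that sides $p\ne q$ have label $e$ and start at a vertex $v$. Then $\alpha p$ and $\alpha q$ have label $e^{-1}$ and end at $v$. Each of these four distinct sides lies over a passage of $\gamma$, or of some $b_i$, through the edge $e$. There are at most three passages, and a passage of $\gamma$ has only one side over it. So two of the four sides lie over the same passage of the same $b_i$.

Let $b$ be the cyclic shift of $b_i^{\pm1}$ which begins with this passage, in the direction $e$. For each of the two sides, take the corner preceding it if its label is $e$, and the corner following it if its label is $e^{-1}$. This gives corners $\xi,\xi'$ at $v$. Read from such a corner, the boundary of the cell is a power of $b$, positive in the first case and negative in the second. The corner thus determines the side, and so $\xi\ne\xi'$.

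Keep $\alpha$ and replace $\rho$ by $\rho'=(\xi\ \xi')\rho$. The cycles of $\rho'$ are new polygons, which again read closed paths. Since $\xi$ and $\xi'$ lie in one cycle of $\rho\alpha$, the number of vertices increases by one. Write $\lambda(k)$ for $\lambda(u_i^k)$. There are two cases.

*The corners lie in different cells*, reading $b^k$ and $b^l$. These merge into one polygon reading $b^kb^l$. The new surface is connected and has Euler characteristic $2$, so it is a sphere. By (K1) and strictness,
$$
\|g\|_\lambda\le\lambda(D)-\lambda(k)-\lambda(l)+\lambda(k+l)<\lambda(D).
$$

*The corners lie in one cell*, reading $b^k$. This cell splits into polygons reading $b^l$ and $b^{k-l}$, with both exponents nonzero. The new surface has Euler characteristic $4$. Since $D$ was connected, every component contains one of the two new polygons. The surface therefore consists of two spheres.

Choose the notation so that $Q_0$ lies on the sphere containing the polygon $b^{k-l}$. By (K1) and Lemma 2.1, the old cells on the other sphere have total weight at least $\|u_i^l\|_\lambda=\lambda(l)$. Applying (K1) to the sphere containing $Q_0$, we get
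$$
\|g\|_\lambda\le\lambda(D)-\lambda(l)-\lambda(k)+\lambda(k-l)<\lambda(D).
$$
Both cases contradict $\lambda(D)=\|g\|_\lambda$. ∎

**Theorem 5.1.** *Let $g\neq1$ be represented by a trivalent path $\gamma$, and let $\lambda$ be a strict weight. Then the set of minimal diagrams is finite and nonempty, and*
$$
P_g=\sum_{D\ \mathrm{minimal}}x^D+\big(\text{terms of weight greater than }\|g\|_\lambda\big). \tag{5.1}
$$
*In particular, every proper deformation of type $\lambda$ satisfies*
$$
\varphi_t(g)\sim t^{\|g\|_\lambda}\sum_{D\ \mathrm{minimal}}\ \prod_{(i,k)\in D}c(u_i^k),
$$
*where the product runs over the cells of $D$.*

*Proof.* By (3.1), there are no monomials of weight less than $\|g\|_\lambda$. Fix any monomial of weight $\|g\|_\lambda$ and a planar configuration for it.

By Lemma 4.2, the component of $\alpha$ containing $Q_0$ is a diagram of $\gamma$. Its weight is at least $\|g\|_\lambda$, and all cells have positive weight, so it contains every cell. Thus $\alpha$ is itself a minimal diagram. If $r\ge1$, then $p_1$ and $q_1$ start at the same vertex by Lemma 4.2, which contradicts Lemma 5.1. Hence $r=0$, and the planar configurations are exactly the gluings into a sphere.

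Let $m_{i,k}$ be the number of cells of type $(i,k)$. By Proposition 4.1, the coefficient of the monomial is the number of these gluings divided by
$$
|k_1\cdots k_m|\prod_{i,k}m_{i,k}!\,.
$$
This is the order of the group of rotations and permutations in Definition 4.1. That group acts freely on connected gluings, because an automorphism which fixes one side fixes all sides. The coefficient is therefore the number of diagrams with the given monomial.

This proves (5.1), and finiteness follows because $P_g$ is a polynomial. A minimal diagram exists by Lemma 2.1 and (K2). ∎

Taking the discrete weight, we obtain (1.3).

**Corollary 5.1.** *Let $g\neq1$ be represented by a trivalent path, and let $m=\|g\|$. For every smooth deformation of the canonical traces, the infinitesimal moments of $g$ of order less than $m$ vanish, and*
$$
\varphi^{(m)}(g)=m!\sum_D\ \prod_{(i,k)\in D}\varphi_i'(u_i^k),
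$$
*where $D$ runs over the nonempty set of diagrams with $m$ cells.*

## 6. The area law

Let $\Gamma$ be a finite connected plane graph with piecewise smooth edges. Denote the areas of its bounded faces by $A_i>0$, and the least of them by $A_{\min}$.

By [Le], the normalized traces of $U(N)$ Yang–Mills holonomies converge as $N\to\infty$. In the limit, the elements $u_i$ of a facial basis are free, and $u_i$ is distributed as free unitary Brownian motion at time $A_i$. By [Bi], the moments of order $\pm k$ of this process at time $s$ are
$$
\mu_k(s)=e^{-ks/2}\sum_{j=0}^{k-1}\frac{(-s)^j}{j!}\,k^{j-1}\binom k{j+1},\qquad k\ge1.
$$
The polynomial factor has leading term $(-ks)^{k-1}/k!$. Thus, for a closed path $\gamma$ representing $g$,
$$
W_T(\gamma)=P_g\big((\mu_{|k|}(TA_i))_{i,k}\big). \tag{6.1}
$$

**Definition 6.1.** The *area* and the *branching number* of a monomial $\prod_jx_{i_j,k_j}$, or of a diagram with this monomial, are
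$$
\sum_j|k_j|A_{i_j}\qquad\text{and}\qquad\sum_j(|k_j|-1).
$$
We let $\operatorname{Area}(\gamma)$ be the least area of a diagram of $\gamma$. Equivalently, it is the norm of $g$ for the weight $u_i^k\mapsto|k|A_i$.

Geometrically, a cell of type $(i,k)$ covers the $i$-th face $|k|$ times, with one branch point if $|k|>1$. For generic curves, $\operatorname{Area}(\gamma)$ is the least area swept by a null-homotopy; this is due to Nie, see [CFMMW].

A monomial of area $a$ and branching number $d$ contributes a term of order $T^de^{-Ta/2}$ to (6.1). By (3.1), we always have $a\ge\operatorname{Area}(\gamma)$. The issue is whether the terms of least area survive.

**Theorem 6.1.** *Let $\gamma$ be a nontrivial closed path in $\Gamma$ which traverses no edge twice. Let $d$ be the largest branching number among its diagrams of least area. Then, as $T\to\infty$,*
$$
W_T(\gamma)=(-1)^d\,C\,T^d\,e^{-T\operatorname{Area}(\gamma)/2}\big(1+O(T^{-1})\big),
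$$
*where*
$$
C=\sum_D\ \prod_{(i,k)\in D}\frac{(|k|A_i)^{|k|-1}}{|k|!}>0
$$
*and $D$ runs over the diagrams of least area with branching number $d$.*

*Proof.* Put $a_0=\operatorname{Area}(\gamma)$. For $0<\varepsilon\le A_{\min}/2$, define
$$
\lambda(u_i^k)=|k|A_i-\varepsilon(|k|-1)=(A_i-\varepsilon)|k|+\varepsilon,\qquad k\ne0.
$$
This weight is strict. A monomial of area $a$ and branching number $d'$ has weight $a-\varepsilon d'\ge a/2$. Only finitely many monomials have area at most $2a_0$. We can therefore choose $\varepsilon$ so small that every monomial of area greater than $a_0$ has weight greater than $a_0$.

The minimal diagrams for $\lambda$ are then exactly those of area $a_0$ and branching number $d$. By Theorem 5.1, $P_g$ is the sum of their monomials, plus terms which have either larger area, or the same area and a smaller branching number. Substituting into (6.1) gives the result. ∎

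**Example 6.1.** Consider the curve with two crossings which winds once, twice and three times around its three nested faces. Its word is $g=u_1u_2u_3u_2u_3^2$, and
$$
P_g=x_{1,1}\big(x_{2,2}\,x_{3,1}\,x_{3,2}+x_{2,1}^2\,x_{3,3}-x_{2,1}^2\,x_{3,1}\,x_{3,2}\big).
$$
All three monomials have least area, so signs do occur among such terms. The two with branching number $2$ have coefficient one, and they give $C=A_2A_3+\frac32A_3^2$.

Finally, we show that the hypothesis of Theorem 6.1 cannot be relaxed to two traversals.

**Theorem 6.2.** *In both statements below, $q$ is a constant depending on the path.*

1. *There is a plane graph with a closed path $\gamma$, traversing each edge at most twice, such that for every choice of positive areas*
$$
W_T(\gamma)=O\big(T^q\,e^{-T(\operatorname{Area}(\gamma)+2A_{\min})/2}\big).
$$
2. *In a figure-eight graph with two faces of area one, there are closed paths $\gamma_n$ with*
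$$
\operatorname{Area}(\gamma_n)=15^n\qquad\text{and}\qquad W_T(\gamma_n)=O\big(T^q\,e^{-17^nT/2}\big).
$$

*Proof.* Part (2) follows from Theorem 3.1(1) and (6.1).

For (1), draw four counterclockwise petals $y_1,y_2,v_1,v_2$ at a base point, with disjoint interiors. For $j=1,2$, make the following additions.

* Draw a smaller petal $u_j$ inside $y_j$. The face between them is bounded by $z_j=u_j^{-1}y_j$.
* Divide $v_j$ into two edges, $v_j=e_jf_j$, and draw parallel edges $\tilde e_j,\tilde f_j$ just outside the petal. The two new faces are bounded by $p_j=\tilde e_je_j^{-1}$ and $r_j=f_j^{-1}\tilde f_j$.

The ten loops $u_j,z_j,v_j,p_j,r_j$ form a facial basis. Put $\omega=u_1^{-1}u_2u_1u_2^{-1}$ and
$$
g=\omega\cdot p_2\,\theta(v_2,y_2)\,r_2\cdot p_1\,\theta(v_1,y_1)\,r_1.
$$
In terms of edges,
$$
p_j\,\theta(v_j,y_j)\,r_j=\tilde e_jf_j\cdot y_j\cdot f_j^{-1}e_j^{-1}\cdot y_j\cdot e_j\tilde f_j.
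$$
So the corresponding path $\gamma$ traverses each edge at most twice.

Delete from $g$ the quasipositive factors $p_j$, $r_j$ and $v_jy_jv_j^{-1}$, and then the remaining letters $v_j$ and $z_j$. What is left is $\omega u_2u_1=(u_1^{-1}u_2u_1)u_1$. Hence $g$ is quasipositive, and $\operatorname{Area}(\gamma)$ is the sum of the areas multiplied by the exponent sums. By (3.1), a monomial of $P_g$ containing a negative variable has area at least $\operatorname{Area}(\gamma)+2A_{\min}$. It remains to show that $\varphi(g)=0$ when all negative variables are zero.

A generator which occurs only once in a word can be replaced by its mean. Do this for $p_j$ and $r_j$, apply Lemma 3.1 to $v_1$ and $v_2$, and then replace $z_j$ by its mean. With $m_j=\varphi(u_j)$, we find that $\varphi(g)$ is a multiple of
$$
\varphi\big(\omega(2u_2-m_2)(2u_1-m_1)\big).
$$
By traciality and freeness,
$$
\varphi(\omega u_2u_1)=m_1m_2,\qquad\varphi(\omega u_2)=m_2,\qquad\varphi(\omega u_1)=m_1.
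$$
Also $\varphi(\omega)=0$, since by (3.1) every monomial of $P_\omega$ contains a negative variable. The expression therefore equals $4m_1m_2-2m_1m_2-2m_1m_2=0$. ∎

**Remark 6.1.** The path in Theorem 6.2(1) and the face boundaries together pass through each edge at most four times. Hence the number three in Definition 5.1 is the largest for which Theorem 5.1 holds.
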